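# EXACT DUALITY FOR CONVEX PROBLEMS OF BOLZA WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feasible convex problem of Bolza in $R^n$, with lower semicontinuous, measurable data and the usual summable affine minorant, is shown to have a dual problem that attains its minimum and leaves no gap. No coercivity, interiority or attainability condition is imposed. The dual is formed after redundant constraints have been adjoined to the data. Its arcs are of generalized bounded variation, and it has a term for their singular part. It coincides with Rockafellar's dual under the hypotheses of his theorem of 1971. Under a Slater condition required only almost everywhere, nothing but the implicit state constraint has to be adjoined. In general, neither the adjoined constraints nor the unbounded variation can be avoided.

**Introduction.** Rockafellar [11, Theorem 1] proved that the dual of a convex problem of Bolza has an absolutely continuous solution, with no duality gap, under two hypotheses. One excludes state constraints. The other asks that the permitted and the attainable endpoint pairs have a common relative interior point. Our main result, Theorem 1 in §1, dispenses with both. It concerns an extended dual problem, which is the classical one whenever the two hypotheses hold.

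The closest earlier results are those of Rockafellar [12], [13] and of Pennanen and Perkkiö [8, Theorem 3.4]. They admit state constraints in one problem and find solutions of bounded variation to the other. The constraint sets must have nonempty interior and be lower semicontinuous in time, and some arc must pass through their interiors at every instant. The last requirement already fails when a prescribed initial state lies on the boundary, a familiar source of degeneracy in the maximum principle [1]. Related difficulties with nonregular mixed constraints are studied in [2], [6]. Here the constraints may be of any convex kind and need only be measurable in time. Examples in §5 show that no theory confined to dual arcs of bounded variation can cover this class.

The proof allows the arcs a finite number of jumps, and regards the jumps as perturbations in a vector space without topology. A linear functional on that space is simply a function $p(t)$, and the algebraic Hahn–Banach theorem supplies an optimal one. It then has to be shown that $p$ has a derivative in a suitable sense, and that its dual cost is given by pointwise conjugates of the data.

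Several ideas are borrowed. Perturbation by measures is used in [8]. Restriction to minimal faces is the facial reduction of Borwein and Wolkowicz [3], from which Scott [15] obtains an exact Fenchel duality in finite dimensions. Léonard [7] obtains dual attainment in algebraic dual spaces. The inequality (3.3) below is akin to the support price inequalities of growth theory [16]. The treatment of the singular term as a supremum of measures is in the spirit of Bouchitté and Valadier [4].

As with any facial reduction, forming the dual requires some knowledge of which arcs have finite cost. We therefore also give conditions under which the original data can be used.

## 1. Statement of the main theorem

Let $A_n^1$ be the space of absolutely continuous arcs $x:[0,T]\to R^n$, where $0<T<\infty$. The problem is to minimize

$$\Phi_{l,L}(x)=l(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt. \tag{1.1}$$

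The basic assumptions of [10], [11] are in force throughout.

(A) *The functions $l$ and $L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous.*

(B) *$L$ is Lebesgue $\otimes$ Borel measurable.*

(C) *$L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p(t)\rangle-\alpha(t)$ for some summable $s,\alpha$ and some bounded measurable $p$.*

(D) *$L(t,x(t),v(t))$ is summable for some bounded measurable $x$ and some summable $v$.*

An arc is *feasible* if (1.1) is finite; the existence of one implies (D). Write $C_l=\operatorname{dom}l$ and $D_L(t)=\operatorname{dom}L(t,\cdot,\cdot)$. The dual data are

$$m(d_0,d_T)=l^*(d_0,-d_T),\qquad M(t,p,s)=\sup_{x,v}\{\langle x,s\rangle+\langle v,p\rangle-L(t,x,v)\}. \tag{1.2}$$

A *local arc* is an absolutely continuous function $x$ on an interval $I=[a,b]\subset[0,T]$, $a<b$, along which $L$ is summable. We put $\hat x=(x,\dot x)$ and denote by $I(x)$ the interior of $I$ relative to $[0,T]$. Let $F(I)$ be the convex set of endpoint pairs $(x(a),x(b))$ of local arcs on $I$, and let $F=F([0,T])$.

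Theorem 1(b) of [11] asserts that

$$\inf_{A_n^1}\Phi_{l,L}=-\min_{A_n^1}\Phi_{m,M} \tag{1.3}$$

if $\operatorname{ri}C_l\cap\operatorname{ri}F\ne\emptyset$ and the following condition holds.

(D$_0$) *For every $c\in R^n$ there is a summable $v$ such that $L(t,c,v(t))$ is summable.*

(In [11] a set $C_L\supset F$ of weakly attainable pairs is used. Under (D$_0$) it has the same relative interior as $F$, by the proof of Corollary 4 to Theorem 3 there.) Part (a) of that theorem results from exchanging $l,L$ with $m,M$. The same exchange can be made in everything below.

Suppose now only that a feasible arc exists. Subtracting it from the state variable, *we assume that the zero arc is feasible*. This translation changes neither the infimum of $\Phi_{l,L}$ nor the functional $\Phi_{m,M}$ on $A_n^1$.

Let $F^0(I)$ be the smallest face [9, §18] of $F(I)$ containing $(z(a),z(b))$ for all feasible $z$. Call a local arc on $I$ *admissible* if its endpoint pair belongs to $F^0(I)$. Similarly, let $C_l^0$ be the smallest face of $C_l$ containing the endpoint pairs of all feasible arcs. Define

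$$X(t)=\{x(t)\mid x\text{ admissible},\ t\in I(x)\},\qquad E(t)=\operatorname{span}X(t).$$

Let $S(t)\subset R^n\times R^n$ be the smallest measurable family of subspaces, up to null sets, such that $\hat x(t)\in S(t)$ a.e. for each admissible $x$. It is constructed in §2. With $\delta$ denoting an indicator function, the *reduced data* are

$$l^0=l+\delta_{C_l^0},\qquad L^0(t,x,v)=L(t,x,v)+\delta_{\operatorname{cl}X(t)}(x)+\delta_{S(t)}(x,v). \tag{1.4}$$

Thus we adjoin linear equations and a state constraint, all satisfied by every feasible arc. Let $m^0,M^0$ correspond to $l^0,L^0$ by (1.2).

Let $G$ be the space of everywhere defined functions $p:[0,T]\to R^n$ for which $[0,T]$ is a countable union of measurable sets, on each of which $p$ agrees with a function of bounded variation. These are the measurable functions of *generalized bounded variation* [14, Chapter VII]. Two functions of bounded variation have the same derivative at almost every point where they agree, so $\dot p$ is well defined almost everywhere.

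For a real function $f$ of bounded variation on $[a,b]$, the increment of its singular part is

$$\Delta_a^bf=f(b)-f(a)-\int_a^b\dot f\,dt.$$

A *chain* on $[a,b]$ consists of a partition $a=t_0<\dots<t_k=b$ and admissible arcs $x_j$ with $[t_{j-1},t_j]\subset I(x_j)$. The arcs need not match at the partition points. For $p\in G$ let

$$J(p)=\sup\sum_{j=1}^k\Delta_{t_{j-1}}^{t_j}\langle p,x_j\rangle, \tag{1.5}$$

the supremum being over all chains on $[0,T]$. We set $J(p)=+\infty$ if one of the functions $\langle p,x_j\rangle$ has infinite variation on its interval. The *extended dual functional* is

$$\Psi(p)=m^0(p(0),p(T))+\int_0^TM^0(t,p(t),\dot p(t))\,dt+J(p). \tag{1.6}$$

It is well defined, because $M^0\ge-L(t,0,0)$ and $J\ge0$. The term $J$ vanishes on $A_n^1$. On right-continuous arcs of bounded variation it is an integral against the singular part of $dp$, as in [12], [13], [8] (Proposition 3).

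Call a function $p:[0,T]\to R^n$ *tangential* if $p(t)\in E(t)$ for $0<t<T$. A tangential $q$ is a *lineality function* if $\langle q,x\rangle$ is constant on $I(x)$ for every admissible $x$, and $\langle q(0),c_0\rangle=\langle q(T),c_T\rangle$ for all $(c_0,c_T)\in C_l^0$.

**THEOREM 1.** *Assume* (A), (B), (C) *and the existence of a feasible arc, translated to zero.*

(a) *One has*

$$\inf_{x\in A_n^1}\Phi_{l,L}(x)=-\min_{p\in G}\Psi(p), \tag{1.7}$$

*and the minimum is attained by a tangential $p$.*

(b) *Every tangential $p\in G$ with $\Psi(p)<+\infty$ is locally of bounded variation on the dense open set where $\dim E(t)$ is locally constant.*

(c) *If zero is the only lineality function, the sets $\{p\in G\mid p\text{ tangential},\ \Psi(p)\le\mu\}$, $\mu\in R$, are compact in the topology of pointwise convergence.*

**COROLLARY 1.** *A feasible arc $x$ is optimal if and only if there is a $p\in G$ such that*

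$$(p(0),-p(T))\in\partial l^0(x(0),x(T)),\qquad(\dot p(t),p(t))\in\partial L^0(t,x(t),\dot x(t))\ \text{ a.e.}, \tag{1.8}$$

*and such that, for every admissible $y$ and $[a,b]\subset I(y)$, the function $\langle p,y-x\rangle$ has bounded variation on $[a,b]$ and*

$$\Delta_a^b\langle p,y-x\rangle\le0. \tag{1.9}$$

To say when the reduction can be omitted, we localize (D$_0$). Consider the points $c$ such that, on some neighborhood of $t$ in $[0,T]$, the function $L(\tau,c,v(\tau))$ is summable for some summable $v$. They form a convex set, whose interior we denote by $\Omega(t)$. Under (D$_0$), $\Omega(t)=R^n$ for all $t$.

**COROLLARY 2.** *Suppose that a feasible arc $z$ satisfies*

$$(z(0),z(T))\in\operatorname{ri}C_l,\qquad\hat z(t)\in\operatorname{ri}D_L(t)\ \text{ a.e.}, \tag{1.10}$$

*and that $U=\{t\mid z(t)\in\Omega(t)\}$ has full measure. Then $l^0=l$, and $L^0(t,x,v)=L(t,x,v)+\delta_{\operatorname{cl}\Omega(t)}(x)$ for almost every $t$. The set $U$ is open in $[0,T]$, and every $p$ with $\Psi(p)<+\infty$ is locally of bounded variation on $U$.*

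*If moreover, for almost every $t$, $L(t,x,v)=+\infty$ whenever $x\notin\operatorname{cl}\Omega(t)$, then $\Psi=\Phi_{m,M}+J$, and* (1.8) *consists of the ordinary transversality and Euler–Lagrange conditions for $l$ and $L$.*

No uniformity in $t$ is required here. The state constraint may, for instance, collapse to a point at every time in a Cantor set of measure zero. The next corollary retains the classical conclusion (1.3) while weakening (D$_0$).

**COROLLARY 3.** *Suppose that $\operatorname{ri}C_l\cap\operatorname{ri}F\ne\emptyset$. Suppose also that some minimizing sequence of feasible arcs $x_k$ has the following property: for each $t\in[0,T]$ there is a $\rho(t)>0$ such that $\Omega(t)$ contains the ball of radius $\rho(t)$ about $x_k(t)$ for all large $k$. Then* (1.3) *holds.*

In §2 we show that admissible arcs determine $L^0$ pointwise. In §3 we identify $\Psi$ as a conjugate function and prove Theorem 1 and Corollary 1. Criteria for admissibility are given in §4; they yield Corollaries 2 and 3 and the comparison with [11]. In §5 we show that the departures from the classical dual are needed.

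## 2. Admissible arcs and the reduced Lagrangian

**PROPOSITION 1.** (a) *A local arc $x$ on $I$ is admissible if and only if $z+\varepsilon(z-x)$ is a local arc on $I$ for some feasible $z$ and $\varepsilon>0$. The latter arc is then admissible too.*

(b) *Given finitely many admissible arcs and a point $c\in C_l^0$, one can use the same $z$ and $\varepsilon$ for all the arcs, and arrange that $e+\varepsilon(e-c)\in C_l^0$, where $e=(z(0),z(T))$.*

(c) *Restrictions of admissible arcs are admissible. The admissible arcs on $I$ form a face of the convex set of local arcs on $I$.*

**Proof.** If $K\subset C$ are nonempty finite-dimensional convex sets, the smallest face of $C$ containing $K$ is the face whose relative interior contains $\operatorname{ri}K$ [9, Theorem 18.2]. It therefore consists of the $c\in C$ such that $e+\varepsilon(e-c)\in C$ for some $e\in K$ and $\varepsilon>0$, and the latter point also lies in the face. This gives the sufficiency and the last assertion in (a).

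Conversely, let $x$ be admissible on $[a,b]$, with endpoint pair $c$. Choose $e=(z(a),z(b))$ and $\varepsilon$ as above, and a local arc $x'$ with endpoint pair $e+\varepsilon(e-c)$. The arc $(\varepsilon x+x')/(1+\varepsilon)$ agrees with $z$ at $a$ and $b$. Substituting it for $z$ on $[a,b]$ gives the required feasible arc.

The condition in (a) says that $z$ is, on $I$, a convex combination of local arcs in which $x$ has positive weight. This remains true when $z$ is averaged with other feasible arcs, and $\varepsilon$ may always be decreased. The same applies to $c\in C_l^0$, and (b) follows.

The first part of (c) follows from (a). The second holds because the inverse image of a face under a linear map is a face. ∎

In particular $X(t)$ is convex and contains $0$. For each interval whose endpoints are rational or equal to $T$, choose a countable subset of the admissible arcs on it that is dense in the $W^{1,1}$ norm. Let $\mathcal Y$ consist of all these arcs and the zero arc on $[0,T]$. For every $t$, the values $y(t)$ with $y\in\mathcal Y$ and $t\in I(y)$ are dense in $X(t)$. The subspaces

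$$S(t)=\operatorname{span}\{\hat y(t)\mid y\in\mathcal Y,\ t\in I(y)\}$$

have the property required in §1, since a sequence converging in $L^1$ has a subsequence converging almost everywhere. These descriptions also show that $L^0$ satisfies (B).

We use the fact that a Lebesgue $\otimes$ Borel subset of $[0,T]\times R^d$ has a measurable projection on $[0,T]$, over which it admits a measurable selection [5, Theorems III.22 and III.23]. It implies in particular that the integrand in (1.6) is measurable.

**PROPOSITION 2.** (a) *Let $p,s,\gamma$ be finite measurable functions, and put*

$$g(t,x,v)=L(t,x,v)-\langle x,s(t)\rangle-\langle v,p(t)\rangle+\gamma(t).$$

*If $g(t,\hat y(t))\ge0$ a.e. for every admissible $y$, then $M^0(t,p(t),s(t))\le\gamma(t)$ a.e.*

(b) *Let $U$ be open in $[0,T]$. If $E(t)=R^n$ on $U$, and every local arc on an interval contained in $U$ is admissible, then $D_L(t)\subset S(t)$ a.e. on $U$.*

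**Proof.** Suppose that (a) fails. On a set $N$ of positive measure there is then a measurable $\zeta=(\xi,\eta)$ with

$$\zeta(t)\in S(t),\qquad\xi(t)\in\operatorname{cl}X(t),\qquad g(t,\zeta(t))<0.$$

We construct an admissible arc along which $g<0$ on a set of positive measure. We repeatedly shrink $N$, keeping its measure positive. This permits us to fix any choice that ranges over countably many measurable alternatives.

*Coordinates.* For almost every $t\in N$, move $\zeta(t)$ a small rational fraction of the way toward some $\hat y(t)$ with $y\in\mathcal Y$ and $y(t)\in\operatorname{ri}X(t)$. The displayed properties persist, and now $\xi(t)\in\operatorname{ri}X(t)$. Hence $\xi(t)$ lies in the relative interior of a simplex with vertices $y_0(t),\dots,y_k(t)\in X(t)$, where $y_i\in\mathcal Y$ and $k=\dim E(t)$. After shrinking, $k$ and the $y_i$ are fixed, and $N$ lies in a compact interval $I$ on which the $y_i(t)$ are defined and affinely independent.

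Let $B(t)$ be the matrix with columns $y_i(t)$. We claim that almost everywhere on $N$

$$\zeta=(B\lambda,\ \dot B\lambda+B\mu),\qquad\sum\lambda_i=1,\quad\sum\mu_i=0. \tag{2.1}$$

For $y\in\mathcal Y$, let $\lambda_y(t)$ be the barycentric coordinates of the orthogonal projection of $y(t)$ on the affine hull of the $y_i(t)$. Then $\lambda_y$ is absolutely continuous. On $N$ this affine hull is $E(t)$, so $y=B\lambda_y$ on $N\cap I(y)$. Consequently $\dot y=\dot B\lambda_y+B\dot\lambda_y$ almost everywhere on that set. Thus the pairs of the form (2.1) make up an affine set containing every $\hat y(t)$, including $0$. This set contains $S(t)$, which proves the claim. The vectors $\lambda(t)$ and $\mu(t)$ are unique and measurable, and $\lambda_i(t)>0$.

*A reflection.* Shrinking $N$ and $I$, extend the list to arcs $y_0,\dots,y_r\in\mathcal Y$ defined on $I$, such that the polytope $P(t)=\operatorname{conv}\{\hat y_j(t)\}$ has affine hull $S(t)$ for $t\in N$. The average $z$ of these arcs is admissible on $I$, and $\hat z(t)\in\operatorname{ri}P(t)$. After a further shrinking there is an $\varepsilon\in(0,1/(r+1)]$ such that

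$$\hat z+\varepsilon(\hat z-\zeta)\in P\ \text{ on }N,\qquad\hat z+\varepsilon(\hat z-\hat y_j)\in P\ \text{ a.e. on }I. \tag{2.2}$$

The second relation follows from the bound on $\varepsilon$.

*The arc.* Shrink $N$ so that, for some $\kappa\in(0,1)$, we have throughout $N$

$$\lambda_i\ge\kappa,\quad|\mu|\le1/\kappa,\quad L(t,\zeta)\le1/\kappa,\quad(1-\kappa)g(t,\zeta)+\kappa\max_{i\le k}g(t,\hat y_i)<0.$$

Shrink it once more so that its measure is at most $\kappa^3/2$, and $\lambda(t)$ stays within $\kappa^2/2$ of one of its values $\lambda^*$. On $I$ define

$$\omega(t)=\lambda^*+(1-\kappa)\int_{N\cap[0,t]}\mu\,d\tau,\qquad w=B\omega.$$

Then $\sum\omega_i=1$ and $|\omega-\lambda^*|\le\kappa^2/2$. It follows that $\omega_i>0$ on $I$, and that $\omega_i\ge\lambda_i-\kappa^2\ge(1-\kappa)\lambda_i$ on $N$. By (2.1), almost everywhere,

$$\hat w=\sum_i\omega_i\hat y_i\ \text{ off }N,\qquad\hat w=(1-\kappa)\zeta+\sum_i\bigl(\omega_i-(1-\kappa)\lambda_i\bigr)\hat y_i\ \text{ on }N. \tag{2.3}$$

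Both expressions are convex combinations. Hence $w$ is a local arc, and $g(t,\hat w)<0$ a.e. on $N$. By (2.2) and (2.3), the arc $w'=z+\varepsilon(z-w)$ has $\hat w'(t)\in P(t)$ a.e., so it is local as well. Since $z=(\varepsilon w+w')/(1+\varepsilon)$, Proposition 1(c) shows that $w$ is admissible. This contradiction proves (a).

If (b) fails, select $\zeta(t)\in D_L(t)\setminus S(t)$ on a subset $N$ of $U$ of positive measure. Move $\zeta(t)$ almost all the way toward some $\hat y(t)$ with $y\in\mathcal Y$ and $y(t)\in\operatorname{int}X(t)$. Then $\xi(t)\in\operatorname{int}X(t)$, and still $\zeta(t)\in D_L(t)\setminus S(t)$. Now $k=n$, so (2.1) holds automatically. Repeat the construction of $w$ with $I\subset U$, omitting the reflection and the condition on $g$. The local arc $w$ is admissible by hypothesis. But (2.3) gives $\hat w(t)\notin S(t)$ a.e. on $N$, a contradiction. ∎

## 3. Perturbation by jumps

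Let $W$ be the vector space of tangential functions $u$ that vanish outside a finite set. Every function $p:[0,T]\to R^n$ acts on $W$ by $\langle p,u\rangle_W=\sum_t\langle p(t),u(t)\rangle$. Every linear functional on $W$ arises in this way from exactly one tangential $p$.

A *broken arc* is a chain on $[0,T]$ together with a pair $(c_0,c_T)\in C_l^0$. Its cost is

$$l(c_0,c_T)+\sum_j\int_{t_{j-1}}^{t_j}L(t,\hat x_j)\,dt.$$

Its *defect* is the element $u\in W$ that vanishes off the partition and satisfies

$$u(0)=c_0-x_1(0),\qquad u(t_j)=x_j(t_j)-x_{j+1}(t_j)\ \ (0<j<k),\qquad u(T)=x_k(T)-c_T.$$

Let $\varphi(u)$ be the infimum of the costs of broken arcs with defect $u$. Passing to common refinements of partitions, we see that $\varphi$ is convex. Broken arcs with zero defect are just feasible arcs, so $\varphi(0)=\inf\Phi_{l,L}$.

Apply Proposition 1(b) to a broken arc with defect $u$. Since the feasible arc $z$ has no defect, the reflected broken arc has defect $-\varepsilon u$. Thus

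$$u\in\operatorname{dom}\varphi\quad\Longrightarrow\quad-\varepsilon u\in\operatorname{dom}\varphi\ \text{ for some }\varepsilon>0. \tag{3.1}$$

Put $\varphi^*(p)=\sup_u\{\langle p,u\rangle_W-\varphi(u)\}$.

**THEOREM 2.** *Every tangential function $p$ with $\varphi^*(p)<+\infty$ belongs to $G$, and is of bounded variation near each point at which $\dim E(t)$ is locally constant. These points form a dense open set. Moreover $\varphi^*(p)=\Psi(p)$ for all $p\in G$.*

**Proof.** Given any function $p$, let $\alpha(0)=0$, and for $t>0$ let $\alpha(t)$ be the supremum over chains on $[0,t]$ of

$$\sum_j\Bigl\{\bigl[\langle p,x_j\rangle\bigr]_{t_{j-1}}^{t_j}-\int_{t_{j-1}}^{t_j}L(\tau,\hat x_j)\,d\tau\Bigr\}.$$

Rearranging the sum $\langle p,u\rangle_W$ gives

$$\varphi^*(p)=m^0(p(0),p(T))+\alpha(T). \tag{3.2}$$

By appending a piece to a chain we obtain, for admissible $y$ and $[a,b]\subset I(y)$,

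$$\alpha(b)\ge\alpha(a)+\bigl[\langle p,y\rangle\bigr]_a^b-\int_a^bL(t,\hat y)\,dt. \tag{3.3}$$

Suppose that $\alpha(T)<+\infty$. Taking $y=0$ shows that $\alpha$ is finite and of bounded variation. For general $y$, (3.3) says that

$$\psi_y(t)=\alpha(t)-\langle p(t),y(t)\rangle+\int^tL(\tau,\hat y)\,d\tau$$

is nondecreasing on $I(y)$. Hence $\langle p,y\rangle$ is locally of bounded variation there.

Fix $t_0$, and choose admissible arcs whose values at $t_0$ lie in $X(t_0)$ and form a basis of $E(t_0)$. They can be taken to be defined and linearly independent on a compact interval $I$ that is a neighborhood of $t_0$, with values in $X(t)$ there. Thus $\dim E(t)$ is lower semicontinuous. Within any open set it takes its largest value on an open subset, so it is locally constant on a dense open set.

Let $B(t)$ be the matrix with these arcs as columns, and $B^*$ its transpose. The function $B(B^*B)^{-1}B^*p$, understood as zero if $E(t_0)=\{0\}$, has bounded variation on $I$, because $B^*p$ has. If $p$ is tangential, this function equals $p$ at every $t\in I\cap(0,T)$ with $\dim E(t)=\dim E(t_0)$. Each level set of $\dim E$ is a Borel set and is covered by countably many such intervals. The first assertion follows.

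Now let $p\in G$. If $\alpha(T)<+\infty$, the monotonicity of $\psi_y$ gives both $\dot\psi_y\ge0$ a.e. and $\Delta_a^b\psi_y\ge0$. The first inequality reads

$$\langle y,\dot p\rangle+\langle\dot y,p\rangle-L(t,\hat y)\le\dot\alpha\quad\text{a.e.},$$

so $M^0(t,p,\dot p)\le\dot\alpha$ a.e. by Proposition 2(a). The second, summed over a chain, gives $J(p)\le\Delta_0^T\alpha$. Therefore

$$\int_0^TM^0(t,p,\dot p)\,dt+J(p)\le\alpha(T). \tag{3.4}$$

This is trivial if $\alpha(T)=+\infty$.

For the reverse inequality we may suppose that $J(p)<+\infty$. Since $L^0=L$ a.e. along an admissible $y$,

$$\bigl[\langle p,y\rangle\bigr]_a^b-\int_a^bL(t,\hat y)\,dt\le\int_a^bM^0(t,p,\dot p)\,dt+\Delta_a^b\langle p,y\rangle.$$

Summing over chains shows that (3.4) is an equality. With (3.2), this gives $\varphi^*(p)=\Psi(p)$. ∎

**Proof of Theorem 1.** On $G$ we have $\Psi=\varphi^*\ge-\varphi(0)$. This settles (a) if $\varphi(0)=-\infty$, so let $\varphi(0)$ be finite. By (3.1) and convexity, $\varphi$ is nowhere $-\infty$, and the cone $V$ generated by $\operatorname{dom}\varphi$ is a subspace. The directional derivative $\varphi'(0;\cdot)$ is finite and sublinear on $V$. By the Hahn–Banach theorem it has a linear minorant, which we extend linearly to $W$ and represent by a tangential $p$. Then $\varphi(u)\ge\varphi(0)+\langle p,u\rangle_W$ for all $u$, so $\varphi^*(p)=-\varphi(0)$. Theorem 2 now gives (a), and it also contains (b).

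By Theorem 2, the set in (c) consists of all tangential functions with $\varphi^*(p)\le\mu$. It is therefore closed under pointwise convergence. A tangential function annihilating $V$ is a lineality function, as one sees from broken arcs in which only one piece, or only the pair $(c_0,c_T)$, is nonzero. So the hypothesis in (c) gives $V=W$. For each $u\in W$, both $\pm\varepsilon u$ then belong to $\operatorname{dom}\varphi$ for small $\varepsilon>0$, and

$$\pm\varepsilon\langle p,u\rangle_W\le\mu+\varphi(\pm\varepsilon u)$$

on the set in question. The set is thus pointwise bounded, and Tychonoff's theorem applies. ∎

**Proof of Corollary 1.** If $x$ is feasible and $J(p)<+\infty$, then

$$\begin{aligned}\Phi_{l,L}(x)+\Psi(p)={}&\bigl\{l^0(x(0),x(T))+m^0(p(0),p(T))+[\langle p,x\rangle]_0^T\bigr\}\\&+\int_0^T\bigl\{L^0(t,\hat x)+M^0(t,p,\dot p)-\langle x,\dot p\rangle-\langle\dot x,p\rangle\bigr\}\,dt\\&+\bigl\{J(p)-\Delta_0^T\langle p,x\rangle\bigr\}.\end{aligned}\tag{3.5}$$

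All three terms are nonnegative, and the first two vanish exactly when (1.8) holds. If the third vanishes, the chain equal to $y$ on $[a,b]$ and to $x$ elsewhere yields (1.9). Conversely, suppose the condition containing (1.9) holds. The case $y=0$ shows that $\langle p,x\rangle$ has bounded variation, and summation over chains gives $J(p)=\Delta_0^T\langle p,x\rangle$. The conditions of the corollary are therefore equivalent to $\Phi_{l,L}(x)+\Psi(p)=0$, and (1.7) completes the proof. ∎

If $p$ has bounded variation on $[0,T]$, let $\bar p(t)=p(t+)$ for $0<t<T$, and let $\bar p=p$ at $0$ and $T$. Let $dp$ be the measure with $dp([0,t])=\bar p(t)-p(0)$ for $0<t\le T$. Write its singular part as $\theta\,d\nu$, with $\nu\ge0$ and $|\theta|=1$. Denote by $\sigma(t,\cdot)$ the support function of $X(t)$.

**PROPOSITION 3.** *For $p$ of bounded variation,*

$$J(p)\ge J(\bar p)=\int_{[0,T]}\sigma(t,\theta(t))\,d\nu.$$

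**Proof.** On $I(y)$, the singular part of $d\langle p,y\rangle$ is $\langle\theta,y\rangle\,d\nu$. Its mass on $(a,b]$, or on $[0,b]$ if $a=0$, equals $\Delta_a^b\langle\bar p,y\rangle$. Hence $J(\bar p)$ does not exceed the integral.

Suppose that $J(p)<+\infty$. Let $\beta(t)$ be the supremum (1.5) over chains on $[0,t]$, with $\beta(0)=0$. As in (3.3), $\beta(b)-\beta(a)\ge\Delta_a^b\langle p,y\rangle$. Thus $\beta$ is nondecreasing, and $d\beta\ge\langle\theta,y\rangle\,d\nu$ on $I(y)$. Letting $y$ run through $\mathcal Y$, we find that the $\nu$-absolutely continuous part of $d\beta$ has density at least $\sigma(t,\theta(t))$. So $J(p)=\beta(T)$ is at least the integral. The same argument applies to $\bar p$. ∎

## 4. Attainability and the local form of (D$_0$)

Let $X_L(t)$ be the convex set of values $x(t)$ of all local arcs with $t\in I(x)$. The following result adapts the simplex construction of [11, Proposition 3].

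**PROPOSITION 4.** *One has $\Omega(t)=\operatorname{int}X_L(t)$, and the graph of $\Omega$ is open in $[0,T]\times R^n$.*

*Let $z$ be a local arc on $I$ with $z(t)\in\Omega(t)$ for all $t\in I$. Then there exist $r>0$, a summable $\kappa$, and a function $f(t,y)$, measurable in $t$ and positively homogeneous and $\kappa(t)$-Lipschitz in $y\in R^n$, such that*

$$L(t,z(t)+y,\dot z(t)+f(t,y))\le\kappa(t)\quad\text{for }|y|\le r\text{ and a.e. }t\in I. \tag{4.1}$$

**Proof.** A point $c\in\Omega(t)$ is interior to a simplex whose vertices $c_i$ have summable velocities $v_i$, with $L(\tau,c_i,v_i(\tau))$ summable, on a common neighborhood of $t$. This shows that the graph is open. Let $v(\tau,\cdot)$ be the affine map taking each $c_i$ to $v_i(\tau)$. For $x$ in the simplex,

$$L(\tau,x,v(\tau,x))\le\max_iL(\tau,c_i,v_i(\tau)).$$

The solution of $\dot x=v(\tau,x)$ through $(t,c)$ is therefore a local arc near $t$. Hence $\Omega(t)\subset\operatorname{int}X_L(t)$.

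Conversely, a point $c\in\operatorname{int}X_L(t)$ is interior to a simplex with vertices $y_i(t)$, where the $y_i$ are local arcs near $t$. For $(\tau,c')$ near $(t,c)$ we have $c'=\sum\lambda_i(\tau)y_i(\tau)$, with continuous convex weights. The velocity $\sum\lambda_i\dot y_i$ shows that $c\in\Omega(t)$.

Finally, cover the graph of $z$ by finitely many of the neighborhoods in the first paragraph. Let $e_1,\dots,e_n$ be the standard basis. For some $r_0>0$ we obtain summable functions $w_i^\pm$ such that $L(t,z\pm r_0e_i,\dot z+w_i^\pm)$ is summable on $I$. Put

$$f(t,y)=r_0^{-1}\sum_i\bigl(\max\{y_i,0\}\,w_i^+(t)+\max\{-y_i,0\}\,w_i^-(t)\bigr).$$

Convexity gives (4.1) with $r=r_0/n$ and a suitable $\kappa$. ∎

The first assertion shows that the translation made in §1 merely translates $\Omega(t)$.

**THEOREM 3.** *Let $z$ be a feasible arc with $z(t)\in\Omega(t)$ for all $t\in I=[a,b]$. Every local arc on a subinterval of $I$ is admissible under either of the following conditions:*

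(a) *$I=[0,T]$ and $C_l\cap\operatorname{ri}F\ne\emptyset$;*

(b) *$\hat z(t)\in\operatorname{ri}D_L(t)$ a.e. on $I$.*

**Proof.** Take $f,r,\kappa$ from Proposition 4.

Under (a), some feasible arc has its endpoint pair in $\operatorname{ri}F$, so all local arcs on $[0,T]$ are admissible. Given a local arc $x$ on a subinterval, extend $y=\lambda(x-z)$ to $[0,T]$ by solving $\dot y=f(t,y)$ outward from the ends of that subinterval. For small $\lambda\in(0,1)$, Gronwall's inequality and (4.1) show that $z+y$ is local, hence admissible. Its restriction $(1-\lambda)z+\lambda x$ is admissible, and so is $x$, by Proposition 1(c).

Condition (b) passes to subintervals, so it suffices to show that $e=(z(a),z(b))$ belongs to $\operatorname{ri}F(I)$. Let $z+y$ be any local arc on $I$, and let

$$N_j=\{t\in I\mid L(t,\hat z(t)-\hat y(t)/j)\le j\}.$$

By (b) and convexity, almost every $t$ belongs to $N_j$ for all large $j$. Define $h_j$ by $h_j(a)=0$ and

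$$\dot h_j=f(t,h_j)\ \text{ on }N_j,\qquad\dot h_j=\dot y+f(t,h_j-y)\ \text{ off }N_j.$$

Since $|\dot h_j|\le\kappa|h_j|+1_{I\setminus N_j}(|\dot y|+\kappa|y|)$, we have $h_j\to0$ uniformly.

Put $w_j=h_j-y$. Off $N_j$ we have $\dot w_j=f(t,w_j)$, while on $N_j$

$$\varepsilon\hat w_j=\tfrac12\bigl(2\varepsilon h_j,f(t,2\varepsilon h_j)\bigr)+\tfrac12(-2\varepsilon\hat y).$$

By (4.1) and the definition of $N_j$, the arc $z+\varepsilon w_j$ is local when $\varepsilon>0$ is small enough, depending on $j$. Letting $j\to\infty$, we find that $-(y(a),y(b))$ lies in the closed cone generated by $F(I)-e$. A linear function maximized over $F(I)$ at $e$ must therefore be constant on $F(I)$. Hence $e\in\operatorname{ri}F(I)$ [9, Theorem 11.6]. ∎

**Proof of Corollary 2.** The first condition in (1.10) gives $C_l^0=C_l$. The set $U$ is open by Proposition 4. By Theorem 3(b), all local arcs on intervals contained in $U$ are admissible. On $U$, therefore, $X(t)=X_L(t)$, $E(t)=R^n$ and $\operatorname{cl}X(t)=\operatorname{cl}\Omega(t)$. Proposition 2(b) removes $S(t)$ from (1.4). Finally, projecting $p(t)$ on $E(t)$ for $0<t<T$ changes neither $\varphi^*(p)$ nor the values of $p$ on $U$, so Theorem 2 gives the assertion on the variation. ∎

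**Proof of Corollary 3.** Fenchel's inequality and integration by parts give $\Phi_{m,M}\ge-\inf\Phi_{l,L}$ on $A_n^1$. We may thus suppose that the infimum is finite.

Finitely many of the open sets $\{t\mid x_k(t)\in\Omega(t)\}$ cover $[0,T]$. The average of the corresponding arcs is feasible and lies in $\operatorname{int}X_L(t)=\Omega(t)$ for every $t$. By Theorem 3(a), all local arcs are admissible. Hence $X=X_L$, $E(t)=R^n$, and by Proposition 2(b), $L^0=L+\delta_{\operatorname{cl}X(t)}$ a.e. Also $l^0=l$, since some feasible arc has its endpoint pair in $\operatorname{ri}C_l$.

Theorem 1 supplies a minimizer $p$ of $\Psi$ of bounded variation. By Proposition 3 we may take $p=\bar p$. With $x=x_k$, each term in (3.5) tends to zero. The third term is the integral with respect to $\nu$ of the nonnegative function $\sigma(t,\theta)-\langle\theta,x_k\rangle$. At each $t$ this function is at least $\rho(t)$ for large $k$. Fatou's lemma gives $\nu=0$, so $p\in A_n^1$.

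For almost every $t$, the convex function

$$h(x,v)=L(t,x,v)+M^0(t,p(t),\dot p(t))-\langle x,\dot p(t)\rangle-\langle v,p(t)\rangle$$

is nonnegative when $x\in X(t)$. From the second term in (3.5), along a subsequence, $h(\hat x_k(t))\to0$ a.e. Fix such a $t$ and any $(x,v)\in D_L(t)$, and choose $\lambda\in(0,1)$ with $\lambda|x|/(1-\lambda)<\rho(t)$. As $0\in X(t)$, for large $k$ we have

$$(1-\lambda)x_k(t)+\lambda x=(1-\lambda)\Bigl(x_k(t)+\frac{\lambda x}{1-\lambda}\Bigr)\in X(t).$$

Hence $0\le(1-\lambda)h(\hat x_k(t))+\lambda h(x,v)$, and in the limit $h(x,v)\ge0$. Thus $M(t,p,\dot p)=M^0(t,p,\dot p)$ a.e., and $\Phi_{m,M}(p)=\Psi(p)=-\inf\Phi_{l,L}$. ∎

**REMARK.** Suppose, as in [11], that (D$_0$) holds and $\operatorname{ri}C_l\cap\operatorname{ri}F\ne\emptyset$. Theorem 3(a) and Proposition 2(b) give $X(t)=R^n$, $l^0=l$ and $L^0=L$ a.e. If $J(p)<+\infty$, then $p$ has bounded variation, by the argument in Theorem 2, and $\bar p\in A_n^1$, by Proposition 3. Chains with a single short nonzero piece show that $\langle p(t+)-p(t),c\rangle\le J(p)$ for all $c\in R^n$, so $p=\bar p$. Thus $\Psi$ equals $\Phi_{m,M}$ on $A_n^1$ and $+\infty$ elsewhere, and (1.7) is exactly (1.3). The compactness in Theorem 1(c) is for pointwise convergence; we do not rederive the weak compactness in $A_n^1$ proved in [11].

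## 5. Necessity of the extended dual

We first show that, without (1.10), the unreduced conditions cannot be relied upon.

**PROPOSITION 5.** *Suppose that feasible arcs exist, but that none satisfies* (1.10). *Then there are $l',L'$ satisfying* (A)–(D), *with $l-1\le l'\le l$, $L-1\le L'\le L$ and $\Phi_{l',L'}=\Phi_{l,L}$, having the following property. For every feasible $x$, either $\partial l'(x(0),x(T))$ is empty, or $\partial L'(t,\hat x(t))$ is empty on a set of positive measure.*

**Proof.** Let $(x_j)$ be dense in the feasible set, in the norm of $A_n^1$. Choose positive weights $\lambda_j$ with sum $1$ such that

$$\sum_j\lambda_j\Bigl(\|x_j\|+|l(x_j(0),x_j(T))|+\int_0^T|L(t,\hat x_j)|\,dt\Bigr)<\infty.$$

By convexity and lower semicontinuity, $z=\sum\lambda_jx_j$ is feasible.

Suppose that $\hat z(t)\notin\operatorname{ri}D_L(t)$ on a set $N$ of positive measure. For $t\in N$, select measurably an affine function $h_t$ that is nonnegative on $D_L(t)$, vanishes at $\hat z(t)$, and is positive somewhere on $D_L(t)$. Put $h_t=0$ off $N$. Almost everywhere, $h_t$ vanishes along each $\hat x_j$, and hence along $\hat x$ for each feasible $x$.

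Take $l'=l$, and let $L'=L-\min\{1,\sqrt{h_t}\}$ on $D_L(t)$ and $L'=+\infty$ elsewhere. These data satisfy (A)–(D) and define the same functional. For almost every $t\in N$, the directional derivative of $L'$ at $\hat x(t)$ toward a point of $D_L(t)$ with $h_t>0$ is $-\infty$. The subdifferential is therefore empty.

In the remaining case $(z(0),z(T))\notin\operatorname{ri}C_l$, and the same construction applies to $l$. ∎

The next two examples satisfy all the hypotheses of Corollary 2, so no reduction takes place. In both, $n=T=1$, and $L$ is $v^2/2$ plus the indicator of a state constraint. By (3.5), every minimizer of $\Psi$ satisfies $p=\dot x$ a.e. when $x$ is optimal.

**EXAMPLE 1.** Impose $x(t)\ge t^{2/3}$, $x(0)=0$ and $x(1)=1$. Corollary 2 applies with $z(t)=t^{2/3}+t(1-t)$. The arc $x(t)=t^{2/3}$ is optimal. Indeed, a feasible $y$ has $y(t)=O(t^{1/2})$ at $0$, so

$$\int_0^1\dot x(\dot y-\dot x)\,dt=-\int_0^1\ddot x\,(y-x)\,dt\ge0.$$

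Every dual solution thus equals $\frac23t^{-1/3}$ a.e., and is unbounded.

**EXAMPLE 2.** Let $Z\subset[0,1]$ be any nonempty closed null set. We construct a problem in which every dual solution has infinite variation in every neighborhood of every point of $Z$.

Let $z$ be a primitive of the characteristic function of a measurable set which, together with its complement, has positive measure in every interval. For each compact interval $I$ there is an $\varepsilon_I>0$ with this property: if $x$ is absolutely continuous and $|x-z|\le\varepsilon_I$ on $I$, then every function equal to $\dot x$ a.e. has variation greater than $1$ on $I$. Otherwise Helly's theorem would make $\dot z$ equal a.e. on $I$ to a function of bounded variation.

Choose a family of disjoint compact intervals in $[0,1]\setminus Z$, locally finite there, such that every neighborhood of a point of $Z$ contains infinitely many of them. Choose a continuous $\rho\ge0$ that vanishes exactly on $Z$ and satisfies $\rho\le\varepsilon_I$ on each interval $I$ of the family. Let $l=0$, and impose $|x-z(t)|\le\rho(t)$.

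The arc $z$ satisfies the hypotheses of Corollary 2 with $U=[0,1]\setminus Z$. An optimal arc exists by weak compactness in $W^{1,2}$. Every dual solution has variation greater than $1$ on each interval of the family, as required. The set $U$ in Corollary 2 therefore cannot in general be enlarged.
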